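\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\bg}{\bar g}
\newcommand{\bt}{\bar\theta}
\newcommand{\fk}{\mathsf{K}}
\newcommand{\Rp}{R_{\E^\perp}}
\newcommand{\Lp}{L_{\E^\perp}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sm}{softmax}

\title{Stochastic Weight Averaging Gives Data Augmentation\\ an Unbounded Equivariance Boost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
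When a classifier is trained on augmented data, stochastic weight averaging (SWA) lowers both its excess loss and its equivariance error. Huang, Flinth and Gerken compared the two improvement factors in an Ornstein--Uhlenbeck approximation of wide ReLU networks. For finite groups, they gave a constant lower bound, at most $2$, on the long-time limit of their quotient. We analyze stochastic gradient descent (SGD) itself and prove that this limit is infinite: the quotient grows linearly in the averaging time, with an explicit slope. In the tangent kernel regime this holds for all compact groups, with no condition on depth or intermediate representations. We also prove the growth law without linearizing the network, for ReLU networks in the infinite-width limit and for smooth networks of finite width over exponentially long times. The boost comes from an effect that the Ornstein--Uhlenbeck approximation omits. For wide ReLU networks with regular representations we compute the limit in that approximation exactly and find that it is below one, so the earlier bound does not hold there.
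\end{abstract}

\section{Introduction}
Data augmentation teaches a generic network the symmetry of a task without changing its architecture. The symmetry learned in this way is only approximate, in part because every mini-batch breaks it. Averaging over independent training runs removes this defect~\cite{GK,NF}, but multiplies the cost of training. Stochastic weight averaging~\cite{SWA} averages the weights along one run and costs almost nothing.

Since SWA lowers the loss, some gain in equivariance is to be expected. Huang, Flinth and Gerken~\cite{HFG} asked whether there is more. Let $R(T)$ be the factor by which averaging for a time $T$ reduces the excess loss, and let $\Rp(T)$ be the factor by which it reduces the non-equivariant part of that loss. Their main result \cite[Theorem 4.12]{HFG} is
\begin{equation}\label{eq:HFG}
\lim_{T\to\infty}\frac{\Rp(T)}{R(T)}\ \ge\ \frac{r|G|}{r|G|-1}\Big(1-\prod_{l=1}^{D}\max_\lambda\frac{m^l_\lambda}{d_\lambda n^l}\Big).
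\end{equation}
It is stated for wide, well-fitted ReLU networks with $D$ hidden layers and a finite group $G$. Here $m^l_\lambda$ is the multiplicity of the $d_\lambda$-dimensional irreducible representation $\lambda$ in a base layer of dimension $n^l$, and $r\ge1$ bounds the ratios of multiplicities in adjacent layers. The right-hand side is at most $2$, and the guaranteed excess over $1$ vanishes for large groups. The derivation replaces SGD by an Ornstein--Uhlenbeck (OU) process on a quadratic loss.

We keep the discrete SGD updates and the cross-entropy loss, and find a much larger boost. On a non-quadratic loss, the weight average misses the minimizer by a bias of the order of the learning rate $\eta$, so $R(T)$ saturates. On augmented data this bias is equivariant, to all orders in $\eta$, so $\Rp(T)$ keeps growing. Making this precise leads to the following results.
\begin{itemize}
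\item We prove the growth law
\begin{equation}\label{eq:intro}
\frac{\Rp(T)}{R(T)}=Q\,(1+\kappa\eta T)\big(1+O(\eta^{1/2}+T^{-1/2})\big)
\end{equation}
for runs started at distance $O(\sqrt\eta)$ from the minimizer, with explicit $Q$ and $\kappa$ and an error that is uniform in $T$. In the regime of \cite{HFG} we show that $\kappa>0$. The limit in \eqref{eq:HFG} is then infinite for SGD, for every compact group and every starting point (Theorem~\ref{thm:main}). For two classes, neither large width nor a good fit is needed.
\item We extend \eqref{eq:intro} from the tangent model to the network itself, for smooth networks of finite width (Theorem~\ref{thm:local}) and for wide ReLU networks (Theorem~\ref{thm:relu}).
\item We show that the OU approximation sees only the factor $Q$. For wide ReLU networks with regular representations and $D\ge2$, we compute $Q$ in closed form and prove $Q<1$ (Theorem~\ref{thm:relu}). Thus \eqref{eq:HFG} fails for the OU process, while SGD satisfies it with any constant on the right.
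\end{itemize}

\section{Related Work}
\textbf{Equivariance and data augmentation.} Chen, Dobriban and Lee~\cite{CDL} treat augmentation as averaging over group orbits. Lyle et al.~\cite{Lyle} study when it leads to invariant predictors. Gerken and Kessel~\cite{GK} and Nordenfors and Flinth~\cite{NF} prove that ensemble means are equivariant. The latter argue through the invariance of the law of the iterates, a fact we also use. The work closest to ours is~\cite{HFG}, from which we take the question, the ratios $R$ and $\Rp$, and the splitting of the parameter space.

\textbf{Weight averaging.} Our expansion of the average starts from the linearization of Polyak and Juditsky~\cite{PJ}. The OU description of SGD is developed in~\cite{MHB}. Dieuleveut, Durmus and Bach~\cite{DDB} identified the bias of order $\eta$ for strongly convex losses, and the vector $b$ below is their first-order coefficient. Yu et al.~\cite{Yu} bound the bias for non-convex losses. A boost requires two further ingredients: a \emph{lower} bound on the bias, and an estimate in the non-equivariant directions with no remainder that persists as $T\to\infty$. We prove both for the cross-entropy, which is not strongly convex. Our stability arguments use exponential Lyapunov functions as in Hajek~\cite{Hajek}, and a distance weighted by a Lyapunov function as in Hairer, Mattingly and Scheutzow~\cite{HMS}. The direction of the bias is related to the known preference of label noise for a small Hessian trace~\cite{DML}.

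\textbf{Neural tangent kernel.} Wide networks follow their linearization in the parameters~\cite{JGH}. Misof, Kessel and Gerken~\cite{MKG} show that the neural tangent kernel (NTK) of a group convolutional network is the group average of the NTK of a multilayer perceptron (MLP). Our trace formula \eqref{eq:trace} is a counterpart of that identity, with both kernels evaluated at the same equivariant weights. Its proof uses Yang's master theorem~\cite{Yang} and the kernels of Cho and Saul~\cite{CS}. We control the linearization error by counting sign changes, as in~\cite{ALS}.

\section{Problem Setting}
\textbf{Dataset and data augmentation.} A compact group $G$ acts orthogonally on the inputs $x\in\Rb^{n_X}$ and trivially on the labels $y\in\{1,\dots,n_Y\}$. The data distribution has compact support, and augmentation means that $(gx,y)$ has the law of $(x,y)$ for all $g\in G$. Let $q(x)$ be the conditional distribution of the label. Label smoothing with parameter $\alpha\in(0,1)$ corresponds to drawing the labels from $q(x)=(1-\alpha)e_{y(x)}+\alpha\mathbf 1/n_Y$, where $y(x)$ is the true class.

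\textbf{Network.} The parameters range over a finite-dimensional Euclidean space, on which $g\in G$ acts by an orthogonal map $\bg$. The logits satisfy $\N_\theta(gx)=\N_{\bg^{-1}\theta}(x)$. The layerwise actions of~\cite{HFG} are of this form. Let $\E$ be the subspace of fixed points, and let $P_\perp=I-\int_G\bg\,dg$ be the projection onto $\E^\perp$. As in~\cite{HFG}, we study an equivariant local minimizer $\theta_*\in\E$ and move the origin there. At this point, put
\[
f(x)=\N_0(x),\quad p(x)=\sm f(x),\quad J(x)=\nabla_\theta\N_0(x),\quad K(x,x')=J(x)J(x')^\top .
\]
We assume that $f$ and $J$ are bounded on the data. Note that $J(gx)=J(x)\bg^\top$. The last layer is linear and trainable, so rescaling it defines a direction $v$ with
\begin{equation}\label{eq:v}
J(x)v=f(x).
\end{equation}
The \emph{tangent model} has the logits $f(x)+J(x)\theta$ and describes the NTK regime. We write $\Lambda[u]=\operatorname{diag}(\sm u)-(\sm u)(\sm u)^\top$ and $\Lambda(x)=\Lambda[f(x)]$. The orthogonal projection of $\Rb^{n_Y}$ onto $\mathbf 1^\perp$ is denoted by $\Pi$.

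\textbf{Learning algorithm.} Let $\ell(\theta,z)$ be the mean cross-entropy of the model under consideration on a batch $z$ of $B$ independent samples, and let $L(\theta)=\Eb\,\ell(\theta,z)$. With independent batches $z_k$, the iterates, the weight average and the averaging time are
\[
\theta_{k+1}=\theta_k-\eta\nabla\ell(\theta_k,z_k),\qquad \bt_n=\frac1n\sum_{k=0}^{n-1}\theta_k,\qquad T=\eta n .
\]
By augmentation,
\begin{equation}\label{eq:sym}
\text{the random functions $\ell(\bg\,\cdot\,,z)$ and $\ell(\,\cdot\,,z)$ have the same law.}
\end{equation}
Hence $H=\nabla^2L(0)$ and $\Sigma=\operatorname{Cov}\nabla\ell(0,z)$ commute with every $\bg$ and with $P_\perp$. We put $H_\perp=P_\perp H$, $H_\E=H-H_\perp$ and $\Sigma_\perp=P_\perp\Sigma$.

\textbf{Performance and equivariance boosts.} With the orthogonal loss $\Lp(\theta)=\frac12\theta^\top H_\perp\theta$, define
\[
R(T)=\frac{\Eb L(\theta_n)-L(0)}{\Eb L(\bt_n)-L(0)},\qquad \Rp(T)=\frac{\Eb\Lp(\theta_n)}{\Eb\Lp(\bt_n)} .
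\]
Subtracting $L(0)$ agrees with the analysis in~\cite{HFG}, where the loss is $\frac12\theta^\top H\theta$. Without the subtraction, $R$ would be bounded simply because $L(0)>0$.

\section{Theoretical Results}
Sections~\ref{sec:stab}--\ref{sec:exp} use only \eqref{eq:sym} and the following two conditions, for some $M,\lambda>0$.
\begin{itemize}
\item[(A1)] The functions $\ell(\cdot,z)$ are $C^4$, and their derivatives of orders one to four are bounded by $M$.
\item[(A2)] $\langle\theta,\nabla L(\theta)\rangle\ge\lambda\min(|\theta|^2,|\theta|)$ for all $\theta$.
\end{itemize}
Condition (A2) implies $\nabla L(0)=0$ and $H\succeq\lambda I$. We verify both conditions for the tangent model in Section~\ref{sec:bias}. Throughout, $\eta$ is sufficiently small. Constants, including those in $O(\cdot)$, may depend on the model, the data and $B$, but not on $\eta$, $n$ or $\theta_0$. We write $\|Z\|_j=(\Eb|Z|^j)^{1/j}$.

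\subsection{Dynamics close to an equivariant minimum}\label{sec:stab}
We first show that SGD stays within $O(\sqrt\eta)$ of the minimizer and forgets its starting point. Let $\psi(\theta)=\sqrt{1+|\theta|^2}-1$. Then $\|\nabla^2\psi\|\le1$, and (A2) gives
\begin{equation}\label{eq:drift}
\langle\nabla\psi,\nabla L\rangle\ge\lambda|\nabla\psi|^2,\qquad |\nabla\psi(\theta)|^2=\frac{|\theta|^2}{1+|\theta|^2}.
\end{equation}

\begin{lemma}\label{lem:mom}
Let $a=\lambda/M^2$ and $F=\exp(a\psi/\eta)$. Then $\Eb F(\theta_k)\le F(\theta_0)+C$ for all $k$. If $\theta_0=0$, then $\sup_k\Eb\,|\theta_k|^je^{\beta|\theta_k|}=O(\eta^{j/2})$ for all fixed $j,\beta\ge0$.
\end{lemma}
\begin{proof}
Let $\theta^+$ be the result of one step from $\theta$, and put $s=|\nabla\psi(\theta)|$. We have
$\psi(\theta^+)\le\psi(\theta)-\eta\langle\nabla\psi,\nabla\ell\rangle+\eta^2M^2/2$.
The inner product lies in $[-Ms,Ms]$ and has mean at least $\lambda s^2$. By Hoeffding's lemma,
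\[
\Eb F(\theta^+)\le F(\theta)\exp\big(-a\lambda s^2/2+\lambda\eta/2\big).
\]
If $as^2\ge2\eta$, the last factor is at most $e^{-\lambda\eta/2}$. Otherwise $|\theta|^2\le4\eta/a$, so $F(\theta)\le e^2$. In both cases $\Eb F(\theta^+)\le e^{-\lambda\eta/2}F(\theta)+C\eta$, and iteration gives the first claim. For $\theta_0=0$, the variable $\psi(\theta_k)/\eta$ therefore has a bounded exponential moment. The second claim follows from $|\theta|^2=\psi^2+2\psi$, $|\theta|\le\psi+1$ and Cauchy--Schwarz.
\end{proof}

\begin{lemma}\label{lem:couple}
Let $\theta_k'$ be the run started at $0$ that uses the same batches as $\theta_k$. There is $\beta>0$ such that, with $\omega(\theta)=|\theta|e^{\beta|\theta|}$,
\[
\|\theta_k-\theta_k'\|_4\le e^{-\lambda\eta k/4}\,\omega(\theta_0).
\]
\end{lemma}
\begin{proof}
Choose $r$ such that $\nabla^2L\succeq\frac\lambda2I$ on the ball of radius $r$. Then choose $\beta$ with $\beta\lambda r^2/(1+r^2)\ge4M+2\lambda$. For $\theta\ne\theta'$, let
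\[
U=|\theta-\theta'|^4\exp\big(\beta\psi(\theta)+\beta\psi(\theta')\big),\qquad u=\frac{\theta-\theta'}{|\theta-\theta'|}.
\]
One step multiplies $\theta-\theta'$ by $I-\eta A$, where $A$ is the mean of $\nabla^2\ell(\cdot,z)$ on the segment from $\theta'$ to $\theta$. By (A1), the new value of $U$ is $U^+=U(1-\eta X+O(\eta^2))$, uniformly in $\theta,\theta',z$, where
\[
X=4\langle u,Au\rangle+\beta\langle\nabla\psi,\nabla\ell\rangle(\theta)+\beta\langle\nabla\psi,\nabla\ell\rangle(\theta').
\]
By \eqref{eq:drift}, the last two terms have non-negative means. If both points lie in the ball, the first term has mean at least $2\lambda$. If not, the first term is at least $-4M$ and one of the others has mean at least $4M+2\lambda$. Thus $\Eb X\ge2\lambda$ and $\Eb U^+\le(1-\lambda\eta)U$. Iterate, and use $0\le\psi(\theta)\le|\theta|$.
\end{proof}

\subsection{Symmetry cancels the non-equivariant bias}
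Let $\varrho(\theta)=\nabla L(\theta)-H\theta$ be the part of the gradient that the OU approximation drops. Along the run it has size $O(\eta)$. The next lemma shows that its component in $\E^\perp$ averages out completely.

\begin{lemma}\label{lem:cancel}
If $\theta_0=0$, then $\big\|\frac1n\sum_{k<n}P_\perp\varrho(\theta_k)\big\|_2\le C\sqrt{\eta/n}$ for all $n$.
\end{lemma}
\begin{proof}
Put $\varphi=P_\perp\varrho$ and $\varphi_k(\theta)=\Eb[\varphi(\theta_k)\mid\theta_0=\theta]$. By \eqref{eq:sym}, the run started at $0$ has a $G$-invariant law, and $\varphi(\bg\theta)=\bg\varphi(\theta)$. So $\varphi_k(0)$ lies in both $\E$ and $\E^\perp$, which means that $\varphi_k(0)=0$.

By (A1), $|\varphi(\theta)-\varphi(\theta')|\le M(2|\theta'|+|\theta-\theta'|)\,|\theta-\theta'|$. Lemmas~\ref{lem:mom} and~\ref{lem:couple} now give
\[
|\varphi_k(\theta)|=|\varphi_k(\theta)-\varphi_k(0)|\le Ce^{-\lambda\eta k/4}\,\omega(\theta)\big(\sqrt\eta+\omega(\theta)\big).
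\]
Using $|\varphi(\theta)|\le M|\theta|^2$, the Markov property and Lemma~\ref{lem:mom}, we obtain
\[
\big|\Eb\langle\varphi(\theta_j),\varphi(\theta_{j+k})\rangle\big|=\big|\Eb\langle\varphi(\theta_j),\varphi_k(\theta_j)\rangle\big|\le C\eta^2e^{-\lambda\eta k/4}.
\]
The sum over $j<n$ and $k\ge0$ is at most $Cn\eta$.
\end{proof}

\subsection{Expansion of the weight average}\label{sec:exp}
Define
\begin{equation}\label{eq:b}
\Gamma=\int_0^\infty e^{-tH}\Sigma e^{-tH}dt,\qquad b=-\tfrac12H^{-1}\nabla^3L(0)[\Gamma],\qquad \delta=\sqrt\eta+\frac{1+\omega(\theta_0)/\sqrt\eta}{\sqrt T}.
\end{equation}
Here $\nabla^3L(0)[\Gamma]$ is the gradient of $\Tr(\Gamma\nabla^2L)$ at $0$, and $\Gamma$ solves $H\Gamma+\Gamma H=\Sigma$. The number $\delta$ will bound all relative errors. Let $\xi_k=\nabla\ell(0,z_k)$ and $\nu=-H^{-1}\frac1n\sum_{k<n}\xi_k$.

\begin{proposition}\label{prop:exp}
If $\delta\le1$, then $\|\theta_n\|_4=O(\sqrt\eta)$, $\|\bt_n\|_4=O(n^{-1/2}+\eta)$, and
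\begin{align}
\Eb\,\theta_n\theta_n^\top&=\eta\Gamma+O(\eta\delta),\label{eq:last}\\
\|\bt_n-\nu-\eta b\|_2&\le C\delta\,(n^{-1/2}+\eta),\label{eq:full}\\
\|P_\perp(\bt_n-\nu)\|_2&\le C\delta\,n^{-1/2}.\label{eq:perp}
\end{align}
\end{proposition}
\begin{proof}
Replace $\theta_0$ by $0$. By Lemma~\ref{lem:couple}, this changes $\theta_n$ by at most $e^{-\lambda T/4}\omega(\theta_0)\le C\delta\sqrt\eta$ and $\bt_n$ by at most $C\omega(\theta_0)/T\le C\delta n^{-1/2}$, both in $\|\cdot\|_4$. So we may assume $\theta_0=0$. Write the stochastic gradient as
\[
\nabla_k=\nabla\ell(\theta_k,z_k)=H\theta_k+\varrho(\theta_k)+\xi_k+\xi_k'.
\]
The $\xi_k'$ are martingale differences with $|\xi_k'|\le2M|\theta_k|$. A bar will denote the average over $k<n$. Summing the SGD steps gives
\begin{equation}\label{eq:PJ}
H(\bt_n-\nu)=-\bar\varrho-\bar\xi'-\theta_n/T .
\end{equation}
By Lemma~\ref{lem:mom} and Burkholder's inequality, $\|\nu\|_4\le Cn^{-1/2}$, $\|\bar\varrho\|_4\le C\eta$, and
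\[
\|\bar\xi'\|_4+\|\theta_n\|_4/T\le C\sqrt{\eta/n}+C/\sqrt{nT}\le C\delta n^{-1/2}.
\]
This proves the fourth moment bounds. With Lemma~\ref{lem:cancel}, it also proves \eqref{eq:perp}.

For the other two claims, let $\mathcal A(S)=HS+SH$. This operator is self-adjoint on matrices, with spectrum in $[2\lambda,2M]$. Expanding one step gives
\begin{equation}\label{eq:square}
\theta_{k+1}\theta_{k+1}^\top=\theta_k\theta_k^\top-\eta\,\mathcal A(\theta_k\theta_k^\top-\eta\Gamma)+\eta Y_k+\eta Z_k,
\end{equation}
where
\begin{align*}
Y_k&=-(\xi_k+\xi_k')\theta_k^\top-\theta_k(\xi_k+\xi_k')^\top+\eta(\xi_k\xi_k^\top-\Sigma),\\
Z_k&=-\varrho(\theta_k)\theta_k^\top-\theta_k\varrho(\theta_k)^\top+\eta(\nabla_k\nabla_k^\top-\xi_k\xi_k^\top).
\end{align*}
The $Y_k$ are martingale differences with $\|Y_k\|_2\le C\sqrt\eta$. Since $|\nabla_k-\xi_k|\le M|\theta_k|$, we also have $\|Z_k\|_2\le C\eta^{3/2}$. Taking expectations in \eqref{eq:square} and iterating shows that $\Eb\,\theta_n\theta_n^\top-\eta\Gamma=O(\eta e^{-2\lambda T}+\eta^{3/2})$, which implies \eqref{eq:last}.

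Summing \eqref{eq:square} instead, we find for $S=\frac1n\sum_{k<n}\theta_k\theta_k^\top$ that
\[
\|\mathcal A(S-\eta\Gamma)\|_2=\|\bar Y+\bar Z-\theta_n\theta_n^\top/T\|_2\le C\big(\eta/\sqrt T+\eta^{3/2}+\eta/T\big)\le C\eta\delta .
\]
By Taylor's formula, $\|\bar\varrho-\frac12\nabla^3L(0)[S]\|_2\le C\eta^{3/2}$. Hence $\|\bar\varrho+\eta Hb\|_2\le C\eta\delta$, and \eqref{eq:PJ} gives \eqref{eq:full}.
\end{proof}

The two constants of the growth law are
\begin{equation}\label{eq:Qk}
Q=\frac{\Tr\Sigma_\perp}{\Tr\Sigma}\cdot\frac{\Tr(H^{-1}\Sigma)}{\Tr(H^{-1}\Sigma_\perp)},\qquad \kappa=\frac{b^\top Hb}{\Tr(H^{-1}\Sigma)}.
\end{equation}

\begin{corollary}\label{cor:law}
Suppose that $\Sigma_\perp\ne0$ and $b\ne0$. There is $\delta_0>0$ such that, whenever $\delta\le\delta_0$,
\begin{equation}\label{eq:both}
\Rp(T)=(1+O(\delta))\,\frac{T\Tr\Sigma_\perp}{2\Tr(H^{-1}\Sigma_\perp)},\qquad
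R(T)=(1+O(\delta))\,\frac{T\Tr\Sigma}{2(1+\kappa\eta T)\Tr(H^{-1}\Sigma)} .
\end{equation}
Consequently,
\begin{equation}\label{eq:law}
\frac{\Rp(T)}{R(T)}=(1+O(\delta))\,Q\,(1+\kappa\eta T).
\end{equation}
\end{corollary}
\begin{proof}
We have $L(\theta)-L(0)=\frac12\theta^\top H\theta+O(|\theta|^3)$. The equation for $\Gamma$ gives $\Tr(H\Gamma)=\frac12\Tr\Sigma$ and $\Tr(H_\perp\Gamma)=\frac12\Tr\Sigma_\perp$. The vector $\nu$ is centered, with covariance $H^{-1}\Sigma H^{-1}/n$. Proposition~\ref{prop:exp} therefore shows that, up to factors $1+O(\delta)$,
\begin{align*}
\Eb L(\theta_n)-L(0)&=\tfrac\eta4\Tr\Sigma, & \Eb L(\bt_n)-L(0)&=\tfrac1{2n}\Tr(H^{-1}\Sigma)+\tfrac{\eta^2}2b^\top Hb,\\
\Eb\Lp(\theta_n)&=\tfrac\eta4\Tr\Sigma_\perp, & \Eb\Lp(\bt_n)&=\tfrac1{2n}\Tr(H^{-1}\Sigma_\perp).
\end{align*}
The cubic remainders are absorbed by the fourth moment bounds, because $\sqrt\eta$ and $n^{-1/2}$ are at most $\delta$.
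\end{proof}

\subsection{The bias in a classification setting}\label{sec:bias}
We now turn to the tangent model. Its loss is convex and has the same gradient at $0$ as the loss of the network, so it is minimized at $0$. Its Hessian is
\begin{equation}\label{eq:hess}
\nabla^2L(\theta)=\Eb\,J^\top\Lambda[f+J\theta]\,J .
\end{equation}
A vector $w$ lies in $\ker H$ exactly when $\Pi J(x)w=0$ almost surely. Such directions do not affect $\ell$ or $\Lp$, and SGD does not move along them. We may therefore restrict to the $G$-invariant subspace $V=(\ker H)^\perp$. All inverses are taken on $V$, and $v$ is replaced by its projection onto $V$. This changes neither $\Pi K\Pi$ nor the identity $\Pi Jv=\Pi f$.

Condition (A1) holds because $J$ is bounded and the log-sum-exp function has bounded derivatives. For a unit vector $u\in V$, the function $t\mapsto\langle u,\nabla L(tu)\rangle$ is non-decreasing. Since $H\succ0$ on $V$, it is at least $ct$ on an interval $[0,t_0]$, with $c,t_0>0$ independent of $u$. This gives (A2).

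It remains to show that $b\ne0$. We do so by testing $b$ against the direction $v$ that rescales the logits. Define
\[
\chi(x)=\tfrac12\sum_{i,j}p_ip_j(p_i-p_j)(\log p_i-\log p_j),\qquad p=p(x).
\]
This is non-negative, and it vanishes only if $p(x)$ is uniform. We consider two situations.
\begin{itemize}
\item[(B)] \emph{Binary classification.} We have $n_Y=2$, and $p(x)$ is non-uniform with positive probability.
\item[(W)] \emph{Wide and well-fitted model.} There are $\varepsilon\in[0,1)$ and an integrable scalar function $\fk(x)\ge0$ such that $|q_i(x)-p_i(x)|\le\varepsilon p_i(x)$ for all $i$ and $x$, and
\[
\gamma:=\Eb[\fk\chi]-2\log(n_Y)\;\Eb\big[\|K(x,x)-\fk(x)I\|+\varepsilon\|K(x,x)\|\big]>0 .
\]
\end{itemize}
Condition (W) is a quantitative form of the regime in \cite[Lemma 4.6]{HFG}. There the predictions approach the smoothed labels, so $\varepsilon\to0$ and $\chi$ tends to a constant $\chi_\alpha>0$. Moreover, $K(x,x)$ approaches a multiple $\fk(x)I$ of the identity, which we understand in mean over $x$. Then $\gamma\to\chi_\alpha\Eb\,\fk>0$.

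\begin{lemma}\label{lem:bias}
Under (B) or (W), we have $\Sigma\succ0$ on $V$ and $v^\top Hb>0$. Under (W), moreover, $v^\top Hb\ge\gamma/(2B)$.
\end{lemma}
\begin{proof}
Let $\dot\Lambda$ be the derivative of $\Lambda[sf]$ at $s=1$. By \eqref{eq:v}, \eqref{eq:b} and \eqref{eq:hess},
\begin{equation}\label{eq:vHb}
v^\top Hb=-\tfrac12\,\Eb\Tr\big(\dot\Lambda\,J\Gamma J^\top\big).
\end{equation}
The derivative of $\sm(sf)_i$ at $s=1$ is $p_i(\log p_i+h)$, where $h\le\log n_Y$ is the entropy of $p$. Differentiating $\Lambda=\sum_ip_i(e_i-p)(e_i-p)^\top$ and $\Tr\Lambda=1-|p|^2$ gives
\[
\dot\Lambda=\sum_ip_i(\log p_i+h)(e_i-p)(e_i-p)^\top,\qquad \Tr\dot\Lambda=-2\sum_ip_i^2(\log p_i+h)=-2\chi .
\]
In particular $\dot\Lambda=\Pi\dot\Lambda\Pi$. Since $|e_i-p|^2\le2$, the nuclear norm of $\dot\Lambda$ is at most $4\log n_Y$. Finally, $\nabla L(0)=0$ implies
\begin{equation}\label{eq:Sigma}
B\Sigma=\Eb\,J^\top\Big[\sum_iq_i(e_i-p)(e_i-p)^\top\Big]J .
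\end{equation}

Under (B), each $e_i-p$ spans the line $\mathbf 1^\perp$. So \eqref{eq:Sigma} gives $\Sigma\succ0$, and hence $\Gamma\succ0$, on $V$. Also $\dot\Lambda=-2\chi\Pi$, so that $v^\top Hb=\Eb[\chi\Tr(\Pi J\Gamma J^\top)]$. Where $\chi>0$ we have $\Pi Jv=\Pi f\ne0$, and the trace is positive.

Under (W), \eqref{eq:Sigma} gives $(1-\varepsilon)H\preceq B\Sigma\preceq(1+\varepsilon)H$. By \eqref{eq:b}, it follows that $\|2B\Gamma-I\|\le\varepsilon$ on $V$. Therefore
\[
\|2B\,\Pi J\Gamma J^\top\Pi-\fk\Pi\|\le\|K(x,x)-\fk(x)I\|+\varepsilon\|K(x,x)\| .
\]
Inserting this into \eqref{eq:vHb} yields $v^\top Hb\ge\gamma/(2B)$.
\end{proof}

\subsection{Main theoretical result}
We can now combine Corollary~\ref{cor:law} and Lemma~\ref{lem:bias}. The hypotheses are these:
\begin{itemize}
\item The group $G$ is compact, and the data are augmented.
\item SGD is run on the tangent model at an equivariant minimizer.
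\item $H_\perp\ne0$. Without this, $\Rp$ is undefined.
\item The model satisfies (W), or the task satisfies (B).
\end{itemize}

\begin{theorem}\label{thm:main}
The constants $Q$ and $\kappa$ in \eqref{eq:Qk} are positive, and there is $\delta_0>0$ such that
\[
\frac{\Rp(T)}{R(T)}=(1+O(\delta))\,Q\,(1+\kappa\eta T)\qquad\text{whenever }\delta\le\delta_0 .
\]
In particular, there is $\eta_0>0$ such that for every learning rate $\eta\le\eta_0$ and every starting point,
\[
\lim_{T\to\infty}\frac{\Rp(T)}{R(T)}=\infty .
\]
Under (W), the slope satisfies
\begin{equation}\label{eq:slope}
Q\kappa\ \ge\ \frac{1-\varepsilon}{(1+\varepsilon)^2}\cdot\frac{\Tr H_\perp}{\Tr H}\cdot\frac{\gamma^2}{4B\,\rank(H_\perp)\,\Eb[f^\top\Lambda f]} .
\end{equation}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:bias}, $b\ne0$ and $\Sigma\succ0$ on $V$. Since $H_\perp\neq0$, also $\Sigma_\perp\ne0$, and Corollary~\ref{cor:law} applies. For fixed $\eta$ and $\theta_0$, we have $\delta\to\sqrt\eta$ as $T\to\infty$. If $\eta_0$ is small, the factor $1+O(\delta)$ is thus eventually at least $\frac12$, and the quotient diverges.

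For \eqref{eq:slope}, write $Q\kappa=(\Tr\Sigma_\perp/\Tr\Sigma)\,b^\top Hb/\Tr(H^{-1}\Sigma_\perp)$. By Cauchy--Schwarz, $b^\top Hb\ge(v^\top Hb)^2/v^\top Hv$, and $v^\top Hv=\Eb[f^\top\Lambda f]$. Now use $v^\top Hb\ge\gamma/(2B)$ and $(1-\varepsilon)H\preceq B\Sigma\preceq(1+\varepsilon)H$.
\end{proof}

The theorem places no condition on the size of the group, the depth, the nonlinearity or the multiplicities $m^l_\lambda$. By \eqref{eq:both}, the performance boost saturates at $T$ of order $1/(\kappa\eta)$, while the equivariance boost grows at the same rate before and after that time.

\begin{remark}\label{rem:OU}
Consider the OU model of~\cite{HFG}, namely $d\theta=-H\theta\,dt+H^{1/2}dW$ with loss $\frac12\theta^\top H\theta$. As $T\to\infty$, an eigenvalue $\lambda_i>0$ contributes $\lambda_i/4+o(1)$ to the expected loss of the last iterate and $(1+o(1))/(2T)$ to that of the average. A zero eigenvalue contributes nothing. The quotient $\Rp/R$ thus tends to
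\[
Q_{\mathrm{OU}}=\frac{\rank H}{\rank H_\perp}\cdot\frac{\Tr H_\perp}{\Tr H}.
\]
This is the formula of~\cite{HFG}, with ranks in place of dimensions to allow for singular $H$. It equals $Q$ when $\Sigma$ is proportional to $H$. The OU model therefore captures the range $1\ll T\ll1/(\kappa\eta)$ of \eqref{eq:law}, but not the limit $T\to\infty$.
\end{remark}

\subsection{Smooth networks of finite width}
In this subsection, SGD is run on the network itself, and $L$, $H$ and $b$ refer to its loss. A run may eventually leave the basin of a local minimum, so we restrict the time horizon.

\begin{theorem}\label{thm:local}
Let $\N_\theta(x)$ be jointly $C^4$ in $(\theta,x)$. Let $0$ be an equivariant local minimizer with $H\succ0$, $\Sigma_\perp\ne0$ and $b\ne0$, and define $\delta$ with $|\theta_0|$ in place of $\omega(\theta_0)$. There are $r,c,\delta_0>0$ with the following property. If $|\theta_0|\le r/2$, $\delta\le\delta_0$ and $n\le e^{c/\eta}$, then the event $\{\max_{k\le n}|\theta_k|<r\}$ has probability $1-O(e^{-7c/\eta})$, and \eqref{eq:both} and \eqref{eq:law} hold with expectations conditioned on this event.
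\end{theorem}
\begin{proof}
See Appendix~\ref{app:local}.
\end{proof}

The quotient thus reaches values of order $\eta^2e^{c/\eta}$. Next we show that $b\ne0$ is the typical case in a teacher--student setting. Write $\N_{(w,W)}(x)=Wa_w(x)$, where $w$ collects the hidden weights. Let $W$ range over the matrices with $W=\Pi W$, which removes the redundancy of the softmax.

\begin{proposition}\label{prop:generic}
For a network as smooth as in Theorem~\ref{thm:local}, fix $(w,W)\in\E$ and put $f=Wa_w$. For $s>0$, draw the labels from $\sm(sf)$, so that $(w,sW)$ is a minimizer. Assume that $\E^\perp\ne\{0\}$ and that $H\succ0$ for $s=1$. Assume also that the data reach the decision boundary at some point $x_0$, in the following sense:
\begin{itemize}
\item the inputs have a density bounded away from zero near $x_0$;
\item exactly two classes $i,j$ maximize $f(x_0)$, and $f_i-f_j$ has non-zero gradients in $x$ and in $w$ there.
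\end{itemize}
Then Theorem~\ref{thm:local} applies for all $s>0$ outside a discrete set.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:local}.
\end{proof}

\subsection{The measured equivariance loss}
The experiments of~\cite{HFG} use $L_{\mathrm{eq}}(\theta)=\Eb\,D_{\mathrm{KL}}(\sm\N^G_\theta(x)\,\|\,\sm\N_\theta(x))$ in place of $\Lp$, where $\N^G_\theta(x)=\int_G\N_\theta(gx)\,dg$. Let $R_{\mathrm{eq}}(T)$ be the corresponding ratio. An error $O(|\theta|^3)$ between the two losses would not suffice for us, since $\eta^3$ eventually exceeds $1/n$. The following sharper comparison does.

\begin{proposition}
In the setting of Theorem~\ref{thm:main}, $R_{\mathrm{eq}}(T)=(1+O(\delta))\Rp(T)$ for small $\delta$. Hence the theorem also holds for $R_{\mathrm{eq}}/R$.
\end{proposition}
\begin{proof}
The group-averaged logits of the tangent model are $u=f+J(I-P_\perp)\theta$. With $d=JP_\perp\theta$, Taylor's formula gives $L_{\mathrm{eq}}(\theta)=\Eb\int_0^1(1-t)\,d^\top\Lambda[u+td]\,d\;dt$. As $\Lambda[\cdot]$ is bounded and Lipschitz,
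\[
|L_{\mathrm{eq}}(\theta)-\Lp(\theta)|\le C\min(1,|\theta|)\,|P_\perp\theta|^2 .
\]
By Proposition~\ref{prop:exp}, the right-hand side has mean $O(\eta^{3/2})$ at $\theta_n$. At $\bt_n$, its mean is at most $C\|\bt_n\|_2\|\nu\|_4^2+C\|P_\perp(\bt_n-\nu)\|_2^2=O(\delta/n)$. Both are relative errors of order $\delta$.
\end{proof}

\section{Exact Constants for Wide ReLU Networks}
We now evaluate $Q$ and $\kappa$ for the networks of~\cite{HFG} with regular representations, and compare SGD with its OU approximation.

\textbf{Setup.} Let $G$ be finite and non-trivial. The inputs are uniformly distributed on a finite subset $\X$ of the unit sphere on which $G$ acts freely. The label distribution $q(x)$ is invariant, has positive entries, and is non-uniform for some $x$. Smoothed labels are an example. The network is a ReLU MLP without biases,
\[
h^0=W^0x,\qquad h^l=(N|G|)^{-1/2}W^l\sigma(h^{l-1})\quad(1\le l\le D),\qquad \N_\theta=h^D .
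\]
Each of its $D\ge2$ hidden layers carries $N$ copies of the regular representation. Let $\theta^\circ\in\E$ have independent centered Gaussian filter entries of variance $\varsigma$. Projecting standard Gaussian weights onto $\E$, as in~\cite{HFG}, gives $\varsigma=1/|G|$. We obtain $\theta_*$ from $\theta^\circ$ by the least-norm change of the last layer that achieves $\N_{\theta_*}=\log q$ on $\X$. With probability tending to one, $\theta_*$ exists and is an equivariant global minimizer (Appendix~\ref{app:relu}).

\textbf{The constants.} For $t\in[-1,1]$, let $\phi_0(t)=1-\arccos(t)/\pi$ and $\phi_1(t)=\sqrt{1-t^2}/\pi+t\phi_0(t)$. Define functions of $t$ by
\[
\rho_0=\Theta_0=t,\qquad \rho_l=\phi_1(\rho_{l-1}),\qquad \Theta_l=\rho_l+\phi_0(\rho_{l-1})\Theta_{l-1}.
\]
With $\tau(x)=1-|q(x)|^2$ and $\fk_0=(D+1)(\varsigma/2)^D$, put
\[
Q_\infty=1-\frac1{|G|-1}\sum_{g\ne e}\frac{\Eb[\tau(x)\,\Theta_D(\langle x,gx\rangle)]}{(D+1)\,\Eb\tau(x)},\qquad
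\kappa_\infty=\frac{\fk_0^2\;\Eb\big[\sum_iq_i^3-|q|^4\big]}{4B\,|\X|\,(n_Y-1)} .
\]

\begin{theorem}\label{thm:relu}
We have $0<Q_\infty<1$ and $\kappa_\infty>0$. The following limits hold in probability as $N\to\infty$.
\begin{itemize}
\item[(i)] For the OU process at $\theta_*$, the long-time limit $Q_{\mathrm{OU}}$ of $\Rp/R$ tends to $Q_\infty$.
\item[(ii)] Run SGD on the ReLU network itself, started at $\theta_*$, with expectations taken over the batches. For fixed $\eta$ and $T$ such that $\delta=\sqrt\eta+T^{-1/2}$ is sufficiently small,
\[
\lim_{N\to\infty}\frac{\Rp(T)}{R(T)}=(1+O(\delta))\,Q_\infty(1+\kappa_\infty\eta T).
\]
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:relu}.
\end{proof}

\textbf{Comparison with the earlier bound.} For these networks, the right-hand side of \eqref{eq:HFG} is $|G|(1-|G|^{-D})/(|G|-1)>1$. By part (i), the OU process violates this bound. For instance, let $G=\{\pm1\}$ act by $x\mapsto\pm x$, and take $D=2$. Then $\Theta_2(-1)=1/\pi$, so $Q_\infty=1-1/(3\pi)\approx0.89$, whereas the bound is $3/2$. Using dimensions instead of ranks changes nothing, since both quotients equal $|G|/(|G|-1)$ here.

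The discrepancy enters in \cite[Lemma 4.11]{HFG}, which would give $\Tr H_\E/\Tr H\le|G|^{-D}$. By \eqref{eq:trace}, the true limit exceeds $1/|G|$. That lemma compares the equivariant kernel at the projected weights with the full kernel at the unprojected weights, but both Hessian traces must be taken at the same point $\theta_*$. The projection lowers the variance from $1$ to $1/|G|$, and so it shrinks the full kernel by the factor $|G|^{-D}$ as well. This does not affect the measurements in~\cite{HFG}, which were made with SGD.

\section{Conclusion}
For SGD on augmented data, the equivariance boost of SWA exceeds its performance boost by a factor that grows linearly in the averaging time. The curvature of the cross-entropy varies with the logits, and this biases the weight average. Augmentation confines the bias to the equivariant subspace. The OU approximation has no such bias, and for wide ReLU networks with regular representations it predicts a quotient below one.

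Our results have limits. Like those of~\cite{HFG}, they concern the dynamics around an equivariant minimizer. The admissible learning rate depends on the model, in particular on the smallest positive eigenvalue of $H$. ReLU networks are covered through their tangent model or in the infinite-width limit. At finite width their minimizers are not isolated, and the effect of drift along the set of minimizers remains open. We have also not examined whether practical averaging windows reach the time $1/(\kappa\eta)$.

\appendix
\section{Proofs of Theorem \ref{thm:local} and Proposition \ref{prop:generic}}\label{app:local}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
We modify the loss away from the minimizer. Subtracting $\ell(0,z)$, we may assume $\ell(0,z)=0$. Let $\vartheta$ be a smooth radial cutoff with values in $[0,1]$ that equals $1$ for $|\theta|\le r$, vanishes for $|\theta|\ge2r$, and satisfies $|\nabla\vartheta|\le2/r$. Put
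\[
\ell_0(\theta)=\sqrt{1+\theta^\top H\theta}-1,\qquad \tilde\ell=\vartheta\ell+(1-\vartheta)\ell_0 .
\]
Then $\tilde\ell$ satisfies \eqref{eq:sym} and (A1). Near $0$ we have $L-\ell_0=O(|\theta|^3)$ and $\nabla(L-\ell_0)=O(|\theta|^2)$. Hence the mean $\tilde L=\ell_0+\vartheta(L-\ell_0)$ satisfies
\[
\langle\theta,\nabla\tilde L(\theta)\rangle\ge\frac{\theta^\top H\theta}{\sqrt{1+\theta^\top H\theta}}-C|\theta|^3\,\mathbf 1_{|\theta|\le2r},
\]
with $C$ independent of $r\le1$. For small $r$ this gives (A2). Corollary~\ref{cor:law} thus applies to $\tilde\ell$, with the same $H$, $\Sigma$ and $b$, and $\omega(\theta_0)\le C|\theta_0|$.

The two runs coincide until they leave the ball of radius $r$. Define $c$ by $8c=a(\sqrt{1+r^2}-\sqrt{1+r^2/4})$. Lemma~\ref{lem:mom} and Markov's inequality bound the probability of leaving within $n$ steps by $Cne^{-8c/\eta}\le Ce^{-7c/\eta}$. On the complementary event, $\bt_n$ also lies in the ball, so the four losses that enter $R$ and $\Rp$ agree for the two problems. For the modified problem, these four variables have bounded second moments and means at least a constant times $1/n$. By Cauchy--Schwarz, conditioning changes each mean by $O(e^{-3c/\eta})$. This is a relative error $O(e^{-2c/\eta})=O(\delta)$.
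\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:generic}]
Let $L_s$ be the loss for the labels $\sm(sf)$, and let
$\mathcal I(\theta)=\Eb\,(\nabla\N_\theta)^\top\Lambda[\N_\theta]\nabla\N_\theta$.
At $\theta_s=(w,sW)$ we have $H=B\Sigma=\mathcal I(\theta_s)$. Changing $s$ only rescales the $w$-block of the Jacobian, so $H\succ0$ for all $s>0$. Hence $\Sigma_\perp\ne0$ and $\Gamma=I/(2B)$. In particular, $b=0$ forces $\nabla\Delta L_s(\theta_s)=0$, where $\Delta$ is the Laplacian in the parameters. Now
\[
\Delta L_s(\theta)=\Tr\mathcal I(\theta)+\Eb\big\langle\sm\N_\theta-\sm(sf),\,\Delta\N_\theta\big\rangle .
\]
Its derivative at $\theta_s$ in the direction $(0,W)$ is
\[
\Phi(s)=\frac{d}{ds}\Tr\mathcal I(\theta_s)+\Eb\big\langle s\Lambda[sf]f,\,\Delta_wf\big\rangle .
\]
Since $f$ and its derivatives are bounded on the data, $\Phi$ is real analytic. It suffices to show that it does not vanish identically.

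The entries of $s\Lambda[sf]f$ are $p_k(\log p_k+h)$, where $p=\sm(sf)$ has entropy $h$. They are bounded, and they tend to zero as $s\to\infty$ because $p$ tends to the uniform distribution on the maximizing classes. By dominated convergence, $\Phi\equiv0$ would thus imply $\Tr\mathcal I(\theta_s)=o(s)$.

On the other hand, for large $s$ the inputs near $x_0$ with $|f_i-f_j|\le1/s$ have probability at least $c'/s$, with $c'>0$. On these inputs $p_i,p_j\ge1/(en_Y)$. Since $u^\top\Lambda u\ge p_ip_j(u_i-u_j)^2$ for all $u$, we get
\[
\Tr\mathcal I(\theta_s)\ge s^2\,\Eb\big[p_ip_j|\nabla_w(f_i-f_j)|^2\big]\ge c''s
\]
with $c''>0$. So $\Phi\not\equiv0$.
\end{proof}

\section{Proof of Theorem \ref{thm:relu}}\label{app:relu}
In this appendix the origin is not moved to $\theta_*$. We write $J_\theta$ for the Jacobian at $\theta$, with the convention $\sigma'(0)=0$. All limits are in probability as $N\to\infty$.

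\begin{lemma}\label{lem:pos}
For $D\ge2$, we have $\Theta_D>0$ on $[-1,1]$ and $\Theta_D(1)=D+1$. The matrices $\rho_D(\langle x,x'\rangle)$ and $\Theta_D(\langle x,x'\rangle)$, indexed by $\X$, are positive definite.
\end{lemma}
\begin{proof}
The value at $1$ follows from $\phi_0(1)=\phi_1(1)=1$. Note that $0\le\phi_0\le1$ and that $\phi_1$ is non-negative and increasing. If $t\ge0$, then $\Theta_1\ge0$. If $t=-\cos u$ with $0\le u<\pi/2$, then $\Theta_1\ge t\phi_0(t)=-u\cos(u)/\pi>-1/\pi$. As $\rho_2\ge\phi_1(0)=1/\pi$, we get $\Theta_2>0$, and the recursion preserves positivity.

The power series of $\phi_0(t)=\frac12+\arcsin(t)/\pi$ has non-negative coefficients. Since $\phi_1'=\phi_0$, we have $\phi_1(t)=1/\pi+t/2+\sum_{j\ge1}c_jt^{2j}$ with all $c_j>0$. Hence all coefficients of $\rho_D$ and $\Theta_D$ are positive for $D\ge2$. Both matrices are therefore positive semidefinite, and a vector $(w_x)$ in the kernel of either satisfies $\sum_xw_xx^{\otimes j}=0$ for all $j$. It annihilates all polynomials, so it is zero.
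\end{proof}

We use the master theorem of Yang~\cite{Yang} in the following form. Consider the forward and backward passes of a network whose output weights are centered, independent of the other weights, and not used in the interior. Suppose the vectors in $\Rb^N$ in these passes are generated from Gaussian initial vectors with i.i.d.\ coordinates by two kinds of operations: polynomially bounded coordinatewise maps, and multiplication by independent matrices $A$ with i.i.d.\ centered Gaussian entries of variance $\varsigma/N$, or by their transposes. Then coordinate averages of polynomially bounded functions of the vectors $h$ converge almost surely to the corresponding expectations of random variables $Z^h$. Coordinatewise maps act directly on the $Z^h$. The $Z^{Ah}$ are centered and jointly Gaussian, with $\Eb Z^{Ah}Z^{Ah'}=\varsigma\,\Eb Z^hZ^{h'}$. These Gaussian families are independent of the initial variables and of each other for distinct matrices, where $A^\top$ counts as distinct from $A$.

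\begin{lemma}\label{lem:ntk}
For $x,x'\in\X$ and every fixed $r$,
\[
J_{\theta^\circ}(x)J_{\theta^\circ}(x')^\top\to(\varsigma/2)^D\,\Theta_D(\langle x,x'\rangle)\,I,\qquad
\sup_{|\theta-\theta^\circ|\le r}\|J_\theta(x)-J_{\theta^\circ}(x)\|\to0 .
\]
\end{lemma}
\begin{proof}
Split each hidden layer into blocks of size $N$, indexed by $u\in G$. The equivariant weights have the blocks $W^0_u=A^0u^{-1}$, $W^l_{u,u'}=A^l_{u^{-1}u'}$ and $W^D_u=A^D$, where the filters $A$ have independent entries of variance $\varsigma$. Let $d^{l,i}=\sqrt{N|G|}\,\partial\N_i/\partial h^l$ be the backward vectors. By equivariance, $h^l_u(x)=h^l_e(u^{-1}x)$ and $d^{l,i}_u(x)=d^{l,i}_e(u^{-1}x)$. For $1\le l<D$, the two passes therefore read
\begin{align*}
h^l_e(x)&=(N|G|)^{-1/2}\sum_{g\in G}A^l_g\,\sigma\big(h^{l-1}_e(g^{-1}x)\big),\\
d^{l-1,i}_e(x)&=\sigma'\big(h_e^{l-1}(x)\big)\odot(N|G|)^{-1/2}\sum_{g\in G}(A^l_g)^\top d^{l,i}_e(gx).
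\end{align*}
They start from $h^0_e(x)=A^0x$ and $d^{D-1,i}_e(x)=\sigma'(h^{D-1}_e(x))\odot(A^D)^\top e_i$, so the master theorem applies. For standard Gaussians $Z,Z'$ with correlation $t$, we have $\Eb\,\sigma(Z)\sigma(Z')=\phi_1(t)/2$ and $\Eb\,\sigma'(Z)\sigma'(Z')=\phi_0(t)/2$ \cite{CS}. Since $\langle gx,gx'\rangle=\langle x,x'\rangle$, induction shows that the $|G|$ summands contribute equal covariances, and that with $t=\langle x,x'\rangle$,
\[
\frac{\langle\sigma(h^{l-1}(x)),\sigma(h^{l-1}(x'))\rangle}{N|G|}\to\Big(\frac\varsigma2\Big)^l\rho_l,\qquad
\frac{\langle d^{l,i}(x),d^{l,i'}(x')\rangle}{N|G|}\to\mathbf 1_{i=i'}\prod_{j=l}^{D-1}\frac\varsigma2\,\phi_0(\rho_j).
\]
The gradients of $\N_i$ with respect to the unconstrained matrices $W^0$, $W^l$ and $W^D$ are
\begin{equation}\label{eq:blocks}
\frac{d^{0,i}x^\top}{\sqrt{N|G|}},\qquad \frac{d^{l,i}\sigma(h^{l-1})^\top}{N|G|},\qquad \frac{e_i\,\sigma(h^{D-1})^\top}{\sqrt{N|G|}} .
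\end{equation}
The sum of their inner products tends to $\mathbf 1_{i=i'}(\varsigma/2)^D\sum_{l=0}^D\rho_l\prod_{j=l}^{D-1}\phi_0(\rho_j)$. The last sum is $\Theta_D$, which proves the first claim.

With probability tending to one, all weight matrices have operator norm $O(\sqrt N)$. Induction over the layers then shows that, for $|\theta-\theta^\circ|\le r$, each hidden vector $h^l$ has norm $O(\sqrt N)$ and differs from its value at $\theta^\circ$ by at most a constant $C_r$ in norm. Fix $t>0$. A unit whose gate $\sigma'$ changes either has a preactivation of size at most $t$ at $\theta^\circ$, or moves by at least $t$. By the master theorem, there are at most $(Ct+o(1))N+C_r^2/t^2$ such units. As $t$ is arbitrary, only $o(N)$ gates change, uniformly on the ball.

The master theorem also shows that the fourth powers of the entries of the backward vectors at $\theta^\circ$, before multiplication by the gates, sum to $O(N)$. By Cauchy--Schwarz, their restriction to any set of $o(N)$ units has norm $o(\sqrt N)$. Induction from the last layer now shows that each $d^{l,i}$ changes by $o(\sqrt N)$ on the ball. The second claim follows from \eqref{eq:blocks}.
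\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:relu}]
\emph{The minimizer.} The Gram matrix of the features $(N|G|)^{-1/2}\sigma(h^{D-1}(x))$ tends to $(\varsigma/2)^D\rho_D(\langle x,x'\rangle)$, which is positive definite. Given the hidden layers, $\N_{\theta^\circ}(x)$ is a centered Gaussian whose variance is bounded in probability. So the least-norm correction exists with probability tending to one, and its norm is bounded in probability. It is unique and its constraints are $G$-invariant, so $\theta_*\in\E$. By Lemma~\ref{lem:ntk}, the kernel $K$ at $\theta_*$ has the same limit as the kernel at $\theta^\circ$. With probability tending to one, no hidden preactivation vanishes on $\X$, so $L$ is smooth near $\theta_*$. Since $p=q$, the point $\theta_*$ is a global minimizer and $H=B\Sigma=\Eb\,J^\top\Lambda J$.

\emph{Part (i).} The limiting kernel matrix is positive definite. Thus, with probability tending to one, $\Pi J$ maps the parameter space onto the space of functions $\X\to\mathbf 1^\perp$. It intertwines the group actions, so it maps $\E^\perp$ onto the functions with zero mean on each orbit. Hence
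\[
\rank H=|\X|(n_Y-1),\qquad \rank H_\perp=(1-1/|G|)\rank H .
\]
Using $I-P_\perp=|G|^{-1}\sum_g\bg^\top$, $J(x)\bg^\top=J(gx)$ and $\Tr\Lambda=\tau$, we also obtain
\begin{equation}\label{eq:trace}
\frac{\Tr H_\E}{\Tr H}=\frac1{|G|}\sum_{g\in G}\frac{\Eb\Tr(\Lambda(x)K(gx,x))}{\Eb\Tr(\Lambda(x)K(x,x))}\ \longrightarrow\ \frac1{|G|}\sum_{g\in G}\frac{\Eb[\tau(x)\Theta_D(\langle x,gx\rangle)]}{(D+1)\,\Eb\tau(x)} .
\end{equation}
The summand for $g=e$ equals $1$, so Remark~\ref{rem:OU} gives $Q_{\mathrm{OU}}\to Q_\infty$. By Lemma~\ref{lem:pos}, $0<\Theta_D(\langle x,gx\rangle)<D+1$ for $g\ne e$, where the upper bound follows from positive definiteness. Therefore $0<Q_\infty<1$.

\emph{Part (ii).} Let $\mathbf K$ be the matrix $(\varsigma/2)^D\Theta_D(\langle x,x'\rangle)$. Consider the tangent model with parameters in $\Rb^\X\otimes\Rb^{n_Y}$, with $f=\log q$ and $J=\mathbf K^{1/2}\otimes I$, where $G$ acts by permuting $\X$. It satisfies \eqref{eq:v} because $J$ is onto. It satisfies (W) with $\varepsilon=0$ and $K(x,x)=\fk_0I$. So Theorem~\ref{thm:main} applies, and the computation in part (i) gives $Q=Q_\infty$.

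In this model $\Gamma=I/(2B)$ on $V$. The gradient of $u\mapsto\Tr\Lambda[u]$ at $f$ is $-2\Lambda q$. Hence \eqref{eq:b} and \eqref{eq:hess} give, for every $w$,
\[
\Eb\,(Jw)^\top\Lambda Jb=w^\top Hb=\frac{\fk_0}{2B}\,\Eb\,(Jw)^\top\Lambda q .
\]
As $J$ is onto, $\Pi J(x)b=\frac{\fk_0}{2B}\Pi q(x)$. Thus $b^\top Hb=\fk_0^2\,\Eb[q^\top\Lambda q]/(4B^2)$, where $q^\top\Lambda q=\sum_iq_i^3-|q|^4$ is positive for non-uniform $q$. With $\Tr(H^{-1}\Sigma)=|\X|(n_Y-1)/B$, we get $\kappa=\kappa_\infty>0$.

It remains to pass from the ReLU network to this model. Fix $\eta$, $n$ and a sequence of batches. An SGD step from $\theta$ has length at most $\sqrt2\,\eta\max_x\|J_\theta(x)\|$. By Lemma~\ref{lem:ntk} and induction, with probability tending to one the iterates stay within distance $2T(\sqrt{\fk_0}+1)$ of $\theta_*$. On this ball, $J_\theta-J_{\theta_*}\to0$ uniformly. Integration along segments then gives $\N_\theta-\log q-J_{\theta_*}(\theta-\theta_*)\to0$ uniformly on the ball and on $\X$.

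By induction on $k$, the vector $J_{\theta_*}(\theta_k-\theta_*)$ converges to the displacement of the logits of the limiting model after $k$ steps. The same follows for the average. Up to $o(1)$, both $L$ and $\Lp$ are fixed continuous functions of this displacement. There are only finitely many sequences of $n$ batches, so the four expectations in $R$ and $\Rp$ converge to those of the limiting model. These are positive for small $\delta$, and Theorem~\ref{thm:main} completes the proof.
\end{proof}

\end{document}
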